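# A waveform relaxation perspective on PFASST and the speed of its coarse sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel full approximation scheme in space and time (PFASST), information crosses the time domain by means of one deferred correction sweep per step on the coarse level. We ask how fast time runs in this sweep. For the two-level method and linear problems, the answer is the last row sum $\sigma$ of the sweep matrix: as the time step is refined, the iteration on a resolved mode becomes a waveform relaxation preconditioned by $u'=\sigma\lambda u$. For the widely used LU sweep on $M\ge2$ Gauß-Radau nodes we prove that $1<\sigma<2$, and that $\sigma\to\sqrt{2\mathrm e/\pi}$ as $M\to\infty$. With this coarse sweep, a fixed number of iterations started from the spread initial value is therefore not a convergent integrator. For periodic advection in one dimension, at fixed CFL number and on sufficiently fine grids, the worst-case iteration count grows at least linearly with the number of time steps. Conversely, for upwind differences of order one and three, small CFL numbers and linear transfer operators, we give sweeps for which the convergence rate is independent of the numbers of time steps and grid points.

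## 1. Introduction

Time-parallel integrators pay off only if their iteration count stays far below the number of time steps treated at once. In Parareal [1] this is the task of a cheap coarse propagator. PFASST [2] replaces the propagators by sweeps of spectral deferred corrections (SDC) [3] on a hierarchy of discretizations.

A sweep is specified by a lower triangular approximation of the quadrature matrix. The classical choice is the implicit Euler rule. A popular alternative is the lower factor of an LU decomposition, proposed for Runge-Kutta iterations in [4, 5] and for SDC in [6]. It is well known that sweep matrices need not be consistent quadrature rules. In serial SDC this does not harm the order, since every sweep gains one order, up to that of the collocation method [7].

Bolten, Moser and Speck [8] identified two-level PFASST as a multigrid method with a block Jacobi smoother and a block Gauß-Seidel coarse solver. In the spirit of [9], they decomposed its iteration matrix into Fourier blocks, and they used the LU sweep for their advection example. Convergence in the non-stiff and stiff limits was studied in [10], and error bounds for Dahlquist's equation were derived in [11]. An earlier relative is the analysis of step-parallel Runge-Kutta iterations in [12].

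For advection, smooth characteristic components are a known obstacle to coarse-grid correction [13]. De Sterck et al. [14, 15] turned this into lower bounds for multigrid reduction-in-time and constructed modified coarse operators. Lower bounds for Parareal with spatial coarsening are given in [16].

The goal of this work is to answer a question which the formulation in [8] suggests but which, to our knowledge, has not been asked: *which differential equation does the coarse level of PFASST integrate?* The coarse solver starts its correction from zero, so the sweep matrix acts there as a Runge-Kutta method of its own. We show that the LU sweep runs too fast for every number $M\ge2$ of Gauß-Radau nodes, by 15% for two nodes and by about 31.5% in the limit. For upwind advection at small CFL numbers, the choice of the coarse sweep can decide between a worst-case iteration count that grows at least linearly with the number of steps and one that does not depend on it.

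Section 2 recalls the matrix form of PFASST, and Section 3 derives its limit under refinement of the time step. In Section 4 we determine the speed of the LU sweep. Section 5 treats the advection problem, and Section 6 contains the conclusion and an outlook.

## 2. PFASST in matrix form

As in [8], we consider linear autonomous problems, two levels, coarsening in space only, and one coarse sweep per iteration.

### 2.1. Preliminaries and Notation

We solve $U'=AU$ on $[0,T]$ with $L$ steps of length $\Delta t$. Let $0<\tau_1<\dots<\tau_M=1$ be the Gauß-Radau nodes, $\tau_0=0$, and let $\ell_j$ be the Lagrange polynomials. The quadrature matrix $Q$ has entries $q_{ij}=\int_0^{\tau_i}\ell_j$. Its last row consists of the weights $b_j>0$, which are exact for degree $2M-2$, and $b_M=M^{-2}$. We write $\mathbf 1$ for the vector of ones, $e_m$ for the unit vectors, and $H=\mathbf 1e_M^T$. Unless stated otherwise, norms are Euclidean.

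The sweep matrices $Q_\Delta$ on the fine level and $\tilde Q_\Delta$ on the coarse level are real and lower triangular with non-negative diagonal. The matrices $A$ and $\tilde A$ are circulant of sizes $N$ and $N/2$, with eigenvalues in the closed left half-plane. With the $L\times L$ lower shift $Z$, put
$$
\begin{aligned}
\mathbf M&=I-\Delta t\,I\otimes Q\otimes A-Z\otimes H\otimes I,\\
\hat{\mathbf P}&=I-\Delta t\,I\otimes Q_\Delta\otimes A,\\
\tilde{\mathbf P}&=I-\Delta t\,I\otimes\tilde Q_\Delta\otimes\tilde A-Z\otimes H\otimes I .
\end{aligned}
$$
By [8, Theorem 1], the error with respect to the collocation solution is propagated by
$$
\mathbf T=(I-\hat{\mathbf P}^{-1}\mathbf M)^\nu\,(I-\mathbf T_C^F\tilde{\mathbf P}^{-1}\mathbf T_F^C\mathbf M),
$$
where $\mathbf T_C^F$ and $\mathbf T_F^C$ are interpolation and restriction in space. The standard method has $\nu=1$. We allow any fixed number $\nu\ge1$ of smoothing steps.

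**Definition 1.** The *coarse propagator* is $r(z)=e_M^T(I-z\tilde Q_\Delta)^{-1}\mathbf 1$. Its *speed* is
$$\sigma=r'(0)=e_M^T\tilde Q_\Delta\mathbf 1 .$$

The implicit Euler sweep has $r(z)=\prod_m(1-(\tau_m-\tau_{m-1})z)^{-1}$. Its speed is one, and it approximates $\mathrm e^z$ with order exactly one.

### 2.2. Time-collocation blocks and their symbols

Each frequency $\xi=2\pi k/N\in(-\pi/2,\pi/2]$ defines a pair of harmonics, the low mode $\xi$ (index $0$) and the high mode $\xi+\pi$ (index $1$). Let $z_0,z_1$ be their eigenvalues for $\Delta tA$, and let $\tilde z$ be the eigenvalue of $\Delta t\tilde A$ for the coarse mode $2\xi$.

Interpolation maps the coarse mode to the combination of the two harmonics with coefficients $d_0,d_1$. Restriction maps the harmonics to $f_0$ and $f_1$ times the coarse mode. We use the circulant interweaved transfer operators of [8], with fixed stencils of at least linear accuracy, so that
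$$d_0+d_1=f_0+f_1=1,\qquad d_1,f_1=O(\xi^2).$$

Replacing $Z$ by a complex variable $w$ gives
$$
B_j=I-z_jQ-wH,\qquad \tilde B=I-\tilde z\tilde Q_\Delta-wH,\qquad S_j=(I-z_jQ_\Delta)^{-1}\big(z_j(Q-Q_\Delta)+wH\big),
$$
and the $2M\times2M$ symbol
$$
\mathcal T(\xi,w)=\Big(S_i^\nu\big(\delta_{ij}I-d_if_j\tilde B^{-1}B_j\big)\Big)_{i,j=0,1}.\tag{1}
$$
We abbreviate $G=(I-\tilde z\tilde Q_\Delta)^{-1}$, $r=r(\tilde z)$ and $D_j=z_jQ-\tilde z\tilde Q_\Delta$. The Sherman-Morrison formula yields
$$
\tilde B^{-1}=G+\frac{w}{1-wr}\,GHG,\qquad \tilde B^{-1}B_j=I-\tilde B^{-1}D_j.\tag{2}
$$

For a rational matrix function $F(w)$ without a pole at $0$, let $F_L$ be the lower triangular block Toeplitz matrix formed from its first $L$ Taylor coefficients. The map $F\mapsto F_L$ is multiplicative, and it is standard [17] that
$$\sup_L\|F_L\|=\sup_{|w|<1}\|F(w)\|\in[0,\infty].\tag{3}$$
The matrix $\mathbf T$ is unitarily similar to the direct sum of the matrices $\mathcal T(\xi,\cdot)_L$, the time-collocation blocks. No periodicity in time is assumed.

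The time-periodic analysis in [8, Remark 3] discards the blocks at $w=1$, where the symbol can be singular. The obstructions we find all come from the neighborhood of the singular point $(\xi,w)=(0,1)$.

## 3. A waveform relaxation perspective

We now fix $T$ and the number of iterations, and let the number of time steps grow. The spatial grid may be refined at the same time.

**Theorem 1.** *Let $L\to\infty$, $\Delta t=T/L$, and consider a pair of harmonics with*
$$z_0/\Delta t\to\lambda,\qquad\tilde z/\Delta t\to\lambda,\qquad z_1=O(1),\qquad d_1,f_1=o(\Delta t).\tag{4}$$
*Suppose that, uniformly over all nodes in $[0,T]$, the amplitudes of the initial error converge to a continuous function $\varphi$ in the low mode and to zero in the high mode. Then the same holds after any fixed number $\kappa$ of iterations, with $\varphi$ replaced by $\mathcal V^\kappa\varphi$, where*
$$(\mathcal V\varphi)(t)=(1-\sigma)\lambda\int_0^t\mathrm e^{\sigma\lambda(t-s)}\varphi(s)\,ds .$$

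*Proof.* We work in the maximum norm. By (2), the matrix $(\tilde B^{-1})_L$ has diagonal blocks $G$, and its blocks below the diagonal are
$$r^{i-j-1}GHG=\mathrm e^{\sigma\lambda(i-j)\Delta t}H+o(1),$$
uniformly for $1\le j<i\le L$. In particular its norm is $O(L)$. By (4), the coarse-grid correction equals $\operatorname{diag}((\tilde B^{-1}D_0)_L,I)+o(1)$, where $D_0=\Delta t\,\lambda(Q-\tilde Q_\Delta)+o(\Delta t)$.

On step $j$ the low mode of the error is $\varphi(j\Delta t)\mathbf 1+o(1)$, and $H(Q-\tilde Q_\Delta)\mathbf 1=(1-\sigma)\mathbf 1$. The corrected error on step $i$ is thus a Riemann sum, equal to $(\mathcal V\varphi)(i\Delta t)\mathbf 1+o(1)$.

On the low mode the smoother is $Z\otimes H+o(1)$, which shifts this vector by one step. This does not change the limit, because $\mathcal V\varphi$ is continuous and vanishes at $0$. On the high mode the smoother is bounded. Induction on $\kappa$ completes the proof. ∎

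The operator $\mathcal V$ propagates the error of the waveform relaxation [18]
$$(u^{\kappa+1})'=\sigma\lambda u^{\kappa+1}+(1-\sigma)\lambda u^{\kappa}.$$
Neither the fine sweep nor the number of smoothing steps appears in it.

**Remark 1.** Condition (4) holds for every fixed wave number of the advection problem in Section 5 when the CFL number is fixed, since then $\xi=O(\Delta t)$. It also holds for the heat equation at fixed $\Delta t/\Delta x^2$, provided that $d_1,f_1=o(\xi^2)$.

If the initial value is the low mode and is spread to all nodes, as in the experiments of [8], then $\varphi(t)=1-\mathrm e^{\lambda t}$.

**Corollary 1.** *Assume (4), with $\lambda\neq0$ and $\varphi(t)=1-\mathrm e^{\lambda t}$.*

*(a) For fixed $\kappa\ge1$, the error after $\kappa$ iterations tends to zero as $L\to\infty$ if and only if $\sigma=1$.*

*(b) Let $\sigma\ne1$ and $\lambda T=\pm i\Omega$. If $\Omega\to\infty$ and $\kappa/\Omega\to\alpha\in(0,\infty)$, the limiting error satisfies*
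$$\frac1\Omega\log\max_{[0,T]}|\mathcal V^\kappa\varphi|\to\alpha\log\frac{\mathrm e\,|\sigma-1|}{\alpha}.$$

*Proof.* The operator $\mathcal V$ is zero for $\sigma=1$ and injective otherwise, which gives (a). For (b) we use
$$(\mathcal V^\kappa\varphi)(t)=\frac{((1-\sigma)\lambda)^\kappa}{(\kappa-1)!}\int_0^ts^{\kappa-1}\mathrm e^{\sigma\lambda s}\varphi(t-s)\,ds .$$
The modulus is at most $2\Gamma$, where $\Gamma=(|\sigma-1|\Omega)^\kappa/\kappa!$. At $t=T$, the substitution $s=T(1-x/\kappa)$ and dominated convergence give
$$\frac{|(\mathcal V^\kappa\varphi)(T)|}{\Gamma}\to\Big|\frac1{1+\sigma y}-\frac1{1+(\sigma-1)y}\Big|\neq0,\qquad y=\pm i/\alpha .$$
Stirling's formula finishes the proof. ∎

In this limit, a wave which is followed over many periods requires $2\pi\mathrm e\,|\sigma-1|$ iterations *per period*. Before that, the error grows to $\exp((|\sigma-1|+o(1))\Omega)$.

## 4. The speed of the LU sweep

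The LU sweep is the lower triangular factor in $Q=Q_{\rm LU}U$, with $U$ unit upper triangular. This factorization exists for all Gauß-Radau matrices [5]. We denote the entries of $Q_{\rm LU}$ by $\hat q_{im}$ and its speed by $\sigma_M=\sum_m\hat q_{Mm}$. For example, $M=2$ gives
$$Q=\begin{pmatrix}5/12&-1/12\\3/4&1/4\end{pmatrix},\qquad Q_{\rm LU}=\begin{pmatrix}5/12&0\\3/4&2/5\end{pmatrix},\qquad\sigma_2=\frac{23}{20},$$
and $\sigma_3=1.214\ldots$

### 4.1. The sign pattern of the quadrature matrix

The nodes are the zeros of the difference of the shifted Legendre polynomials of degrees $M$ and $M-1$. Up to a factor, this difference is $\omega(t)={}_2F_1(-M,M;1;t)$, and the hypergeometric equation reads
$$(t\omega')'=-\frac{M^2\omega}{1-t}.\tag{5}$$
Let $I_i=(\tau_{i-1},\tau_i)$. The next proof combines two classical devices, due to Sonine [19, §7.31] and Makai [20].

**Lemma 1.** *The numbers $\int_{I_i}|\ell_j|$ are strictly increasing in $i$ for $1\le i\le j$, and strictly decreasing for $j<i\le M$. The latter remains true if $\ell_j$ is multiplied by a positive non-increasing function on $(\tau_j,1)$. Consequently,*
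$$(-1)^{j-n}q_{nj}>0\quad(n\le j),\qquad(-1)^{n-j}(b_j-q_{nj})>0\quad(j\le n<M).\tag{6}$$

*Proof.* By (5), the function $(t\omega')^2+M^2t\omega^2/(1-t)$ has derivative $M^2\omega^2/(1-t)^2$. Hence $s_i=\tau_i|\omega'(\tau_i)|$ is strictly increasing for $0\le i\le M$. Integrating (5), we find that
$$\int_{I_i}\frac{|\omega|}{1-t}\,dt=\frac{s_{i-1}+s_i}{M^2}$$
is strictly increasing too. On $(0,\tau_j)$, the function $|\ell_j|$ is a constant multiple of $|\omega|/(1-t)$ times the non-decreasing function $(1-t)/(\tau_j-t)$. This proves the first claim.

In the variable $x=\log t$, equation (5) becomes $y''+\psi y=0$ with the increasing coefficient $\psi=M^2t/(1-t)$. For $2\le i<M$ let $x_i=\log\tau_i$ and $y_\pm(s)=|y(x_i\pm s)|$. These two functions have the same initial data at $s=0$. As long as both are positive,
$$(y_+'y_--y_-'y_+)'=-\big(\psi(x_i+s)-\psi(x_i-s)\big)y_+y_-<0 .$$
So $y_+/y_-$ decreases from one, and $y_+$ vanishes no later than $y_-$. Therefore $\int_{I_i}|\omega|\,dt/t$ is strictly decreasing for $2\le i\le M$. On $(\tau_j,1)$, the function $|\ell_j|$ is a constant multiple of $|\omega|/t$ times the decreasing function $t/(t-\tau_j)$. This proves the second claim, with or without the additional factor.

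Finally, $\ell_j$ is positive on $I_j\cup I_{j+1}$ and changes sign at all nodes other than $\tau_j$. The quantities $q_{nj}=\sum_{i\le n}\int_{I_i}\ell_j$ and $b_j-q_{nj}=\sum_{i>n}\int_{I_i}\ell_j$ in (6) are thus alternating sums with monotone moduli. Each has the sign of its largest term. ∎

### 4.2. The columns of the triangular factor

Fix $m$ and let $v=U^{-1}e_m$, so that $v_m=1$ and $v_j=0$ for $j>m$. Put $\phi=\sum_jv_j\ell_j$ and $\Phi(t)=\int_0^t\phi$. Since $Q_{\rm LU}e_m=Qv$, we have $\hat q_{im}=\Phi(\tau_i)$.

**Lemma 2.** *We have $(-1)^{m-1-j}v_j>0$ for $j<m$. Moreover, there are positive numbers $\pi_0,\dots,\pi_{m-1}$ with sum one such that*
$$\phi(t)=\ell_m(t)\Big(\pi_0+\sum_{j=1}^{m-1}\pi_j\frac{\tau_m-\tau_{m-j}}{t-\tau_{m-j}}\Big).\tag{7}$$

*Proof.* The polynomial $\Phi$ vanishes at $\tau_0,\dots,\tau_{m-1}$. Hence $\phi$ has a zero $\eta_j\in I_j$ for each $j<m$. Together with $\tau_{m+1},\dots,\tau_M$ these are $M-1$ zeros, so they are simple and there are no others. The signs of $v_j=\phi(\tau_j)$ follow from $\phi(\tau_m)=1$.

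Furthermore, $\phi/\ell_m$ is a multiple of
$$\prod_{j<m}\frac{t-\eta_j}{t-\tau_j}=1+\sum_{j<m}\frac{c_j}{t-\tau_j},$$
and $c_j>0$ by interlacing. Normalizing at $t=\tau_m$ gives (7). ∎

By (7), $\phi/\ell_m$ is positive and non-increasing on $(\tau_m,1)$. Lemma 1 therefore gives
$$\Phi(1)\ge\Phi(\tau_m),\qquad|\Phi(1)-\Phi(\tau_n)|\le\Big|\int_{I_{n+1}}\phi\Big|\quad(m\le n<M).\tag{8}$$

**Theorem 2.** *(a) For $M\ge2$ we have $\hat q_{M1}=b_1$ and $b_m<\hat q_{Mm}<2b_m$ for $2\le m\le M$. In particular, $1<\sigma_M<2$.*

*(b) For every $\epsilon>0$, as $M\to\infty$ and uniformly for $\tau_m\in[\epsilon,1-\epsilon]$,*
$$\frac{\hat q_{mm}}{b_m}\to\frac{\mathrm e}{\pi},\qquad\frac{\hat q_{Mm}}{b_m}\to\sqrt{\frac{2\mathrm e}{\pi}} .$$
*Consequently $\sigma_M\to\sqrt{2\mathrm e/\pi}=1.3154\ldots$*

*Proof.* (a) The first columns of $Q$ and $Q_{\rm LU}$ agree. For $m\ge2$ put $n=m-1$. Since $\hat q_{nm}=0$,
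$$\hat q_{Mm}-b_m=\sum_{j\le n}v_j(b_j-q_{nj})-q_{nm}.$$
By (6) and Lemma 2, every term on the right is positive.

For the upper bound, note that $(\Phi^2)'$ is a positive multiple of $\omega^2/(t-1)$ plus a polynomial of degree at most $2M-2$. The first part vanishes at the nodes and has negative integral. Using (8),
$$\Phi(1)^2<\sum_i2b_i\Phi(\tau_i)\phi(\tau_i)=2b_m\Phi(\tau_m)\le2b_m\Phi(1).$$

(b) It suffices to show that every sequence of pairs $(M,m)$ with $M\to\infty$ and $\tau_m\in[\epsilon,1-\epsilon]$ has a subsequence with the stated limits.

*Step 1: local scaling.* Let $h=\pi\sqrt{\tau_m(1-\tau_m)}/M$, $t=\tau_m+hx$ and $y(x)=\omega(t)/(h\omega'(\tau_m))$. By (5),
$$y''+\frac ht\,y'+\pi^2\frac{\tau_m(1-\tau_m)}{t(1-t)}\,y=0,\qquad y(0)=0,\quad y'(0)=1 .$$
Hence $y\to\sin(\pi x)/\pi$ in $C^1$ on compact sets. Its zeros $x_j=(\tau_{m+j}-\tau_m)/h$ tend to $j$, and
$$\ell_m(t)=\frac{y(x)}{x}\to\operatorname{sinc}x=\frac{\sin\pi x}{\pi x}$$
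locally uniformly. By Lemma 1, $b_m$ differs from $\int_{\tau_{m-J}}^{\tau_{m+J}}\ell_m$ by at most the integral of $|\ell_m|$ over the two adjacent intervals. Letting first $M\to\infty$ and then $J\to\infty$ gives $b_m/h\to1$.

*Step 2: the limit of a column.* Formula (7) can be written as
$$\phi(t)=\frac{y(x)}{x}-\sum_{j=1}^{m-1}\pi_j\frac{y(x)}{x-x_{-j}} .$$
Pass to a subsequence along which each $\pi_j$, $j\geq1$, converges. On a compact set, the terms with $j>J$ contribute $O(1/J)$ for large $J$ and $M$. Thus $\phi(\tau_m+hx)$ converges locally uniformly to
$$F(x)=\sum_{j\ge0}u_j\operatorname{sinc}(x+j),\qquad u_0=1,\qquad u_j=(-1)^{j+1}\lim\pi_j ,$$
where $\sum_{j\ge1}|u_j|\le1$. Define
$$V(\zeta)=\sum_{j\ge0}u_j\zeta^j,\qquad Y_k=\int_{k-1}^kF=\lim\frac1h\int_{I_{m+k}}\phi .$$
Then $Y_k=0$ for $k<0$, and $\hat q_{mm}/h\to Y_0$.

The integrals of sinc over intervals are uniformly bounded. Dominated convergence therefore gives $\sum_{k=0}^JY_k=\int_{-J}^JF\to V(1)$, and in particular $Y_J\to0$. By (8),
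$$\limsup\Big|\frac{\hat q_{Mm}}h-\sum_{k=0}^JY_k\Big|\le|Y_{J+1}|$$
for every $J$. Hence $\hat q_{Mm}/h\to V(1)$.

*Step 3: Wiener-Hopf factorization.* Let $\zeta=\mathrm e^{i\theta}$ with $|\theta|<\pi$. From $\operatorname{sinc}x=\frac1{2\pi}\int_{-\pi}^\pi\mathrm e^{i\theta x}d\theta$ we obtain
$$Y_k=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\mathrm e^{-i\theta}}{i\theta}\,V(\zeta)\,\mathrm e^{ik\theta}\,d\theta .$$
Since $Y_k=0$ for $k<0$, the function $Y(\zeta)=\sum_{k\ge0}Y_k\zeta^k$ is bounded and analytic in the unit disc, and $\frac{1-\mathrm e^{-i\theta}}{i\theta}V(\zeta)=Y(\bar\zeta)$ almost everywhere.

The function $g(\theta)=\log\frac{\sin(\theta/2)}{\theta/2}$ is even and Lipschitz on the circle. Its Fourier series converges absolutely, so $g=g_0+g_+(\zeta)+g_+(\bar\zeta)$, where $g_+$ is analytic in the disc, continuous on its closure, and zero at the origin. We have
$$g_0=\frac1\pi\int_0^\pi\big(\log(2\sin\tfrac\theta2)-\log\theta\big)\,d\theta=1-\log\pi,\qquad g_+(1)=-\frac{g_0}2,$$
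the latter because $g(0)=0$. Now
$$\frac{1-\mathrm e^{-i\theta}}{i\theta}=\mathrm e^{-i\theta/2}\,\mathrm e^{g(\theta)}=\frac{(1+\bar\zeta)^{1/2}}{(1+\zeta)^{1/2}}\,\mathrm e^{g(\theta)},$$
and therefore
$$V(\zeta)(1+\zeta)^{-1/2}\mathrm e^{g_+(\zeta)}=\mathrm e^{-g_0}\,Y(\bar\zeta)(1+\bar\zeta)^{-1/2}\mathrm e^{-g_+(\bar\zeta)} .$$
The left side belongs to the Hardy space $H^1$ and the right side to its complex conjugate. So both are the same constant, and their mean values give $1=\mathrm e^{-g_0}Y_0$. We conclude that $Y_0=\mathrm e/\pi$, that $V(\zeta)=(1+\zeta)^{1/2}\mathrm e^{-g_+(\zeta)}$, and that $V(1)=\sqrt2\,\mathrm e^{g_0/2}=\sqrt{2\mathrm e/\pi}$.

Finally, the measures $\sum_m b_m\delta_{\tau_m}$ converge weakly to Lebesgue measure, and by (a) all ratios $\hat q_{Mm}/b_m$ lie in $[1,2]$. The nodes outside $[\epsilon,1-\epsilon]$ thus contribute $O(\epsilon)$ to $\sigma_M$ in the limit, and the last claim follows. ∎

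By Corollary 1(a), PFASST with a coarse LU sweep, $M\geq 2$, a spread initial value and a fixed number of iterations does not converge as $\Delta t\to0$. The cost per period in Corollary 1(b) is about $2.6$ iterations for $M=2$, $3.7$ for $M=3$, and $5.4$ as $M\to\infty$.

## 5. Fourier analysis for the advection problem

We now consider all modes of $u_t+cu_x=0$, $c>0$, on the periodic unit interval. The CFL number $\mu=c\Delta t/\Delta x$ is fixed, while $L$ and the even number $N$ are arbitrary. Both levels use the same difference stencil of order $p\ge1$. Its symbol $a$ is a trigonometric polynomial with $\operatorname{Re}a\le0$ and $a(\xi)=-i\xi+O(\xi^{p+1})$, and
$$z_0=\mu a(\xi),\qquad z_1=\mu a(\xi+\pi),\qquad\tilde z=\tfrac\mu2a(2\xi).$$

**Definition 2.** PFASST is *scalable* if there is $\rho<1$ such that $\|\mathbf T^\kappa\|\le C_N\rho^\kappa$ for all $L$, $N$ and $\kappa$, with $C_N$ independent of $L$ and $\kappa$.

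### 5.1. Necessary conditions on the coarse sweep

Both parts of the next theorem test the symbol on smooth characteristic components, an idea we take from [13–15].

**Theorem 3.** *Fix $\mu>0$, $\nu\ge1$, the stencil, the two sweeps and the transfer operators.*

*(a) If $\sigma\ne1$, there are $c_0>0$ and $N_0$ such that*
$$\|\mathbf T^\kappa\|\ge c_0\,2^\kappa\qquad\text{for all }N\ge N_0\text{ and }1\le\kappa\le c_0L .$$

*(b) If PFASST is scalable and $p\le2M-1$, then $r(z)=\mathrm e^z+O(z^{p+1})$.*

*Proof.* (a) Put $\gamma=|\sigma-1|$ and $w=1-\mu\xi(\gamma/3-i\sigma)$, and let $\xi\downarrow0$. Then both $|w|$ and $wr$ are of the form $1-\gamma\mu\xi/3+O(\xi^2)$. By (2),
$$\tilde B^{-1}=\frac{3}{\gamma\mu\xi}H+O(1),\qquad D_0=-i\mu\xi(Q-\tilde Q_\Delta)+O(\xi^2),\qquad S_0\to H .$$
Hence $\mathcal T(\xi,w)$ tends to a block diagonal matrix with first block $-3i\gamma^{-1}H(Q-\tilde Q_\Delta)$. This block has the eigenvector $\mathbf 1$, with an eigenvalue of modulus $3$.

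By continuity there are a compact interval $J\subset(0,\pi/2)$ of positive length, a point $w_0$ and a radius $\varrho\in(|w_0|,1)$ with the following properties. For all $\xi\in J$ we have $\varrho|r|<1$, and $\mathcal T(\xi,w_0)$ has spectral radius at least $2$. Let $K\ge1$ bound $\|\mathcal T\|$ for $\xi\in J$ and $|w|=\varrho$, and put $q=|w_0|/\varrho<1$.

For $N\ge N_0$ the interval $J$ contains a grid frequency $\xi$. The first $L$ Taylor coefficients of $\mathcal T(\xi,\cdot)^\kappa$ are bounded by $\|\mathbf T^\kappa\|$. Cauchy's estimate for the remaining ones gives
$$2^\kappa\le\|\mathcal T(\xi,w_0)^\kappa\|\le\frac{\|\mathbf T^\kappa\|}{1-|w_0|}+\frac{K^\kappa q^L}{1-q}.$$
Choose $c_0\le(1-|w_0|)/2$ so small that $Kq^{1/c_0}\le1-q$. For $1\le\kappa\le c_0L$ the last term is then at most $1\le2^{\kappa-1}$, and the claim follows.

(b) Suppose that $r(z)-\mathrm e^z$ has a zero of exact order $n\le p$ at the origin. Take $\xi=2\pi/N\to0$ and $w=\mathrm e^{i\mu\xi}$. Then $|1-wr|$ is of exact order $\xi^n$. The stability function $R(z)=e_M^T(I-zQ)^{-1}\mathbf 1$ of the collocation method equals $\mathrm e^z+O(z^{2M})$, so
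$$\det B_0=\det(I-z_0Q)\,(1-wR(z_0))=O(\xi^{p+1}).$$
Since $I-S_j=(I-z_jQ_\Delta)^{-1}B_j$, formulas (1) and (2) give $I-\mathcal T=W\operatorname{diag}(B_0,B_1)$. Here $W$ is a bounded matrix plus $(1-wr)^{-1}$ times a bounded matrix of rank one. It follows that $\det W=O(\xi^{-n})$ and $\det(I-\mathcal T)\to0$.

On the other hand, scalability and (3) bound the spectral radius of $\mathcal T(\xi,w)$ by $\rho$. Thus $|\det(I-\mathcal T)|\ge(1-\rho)^{2M}$, a contradiction. ∎

By Theorems 2 and 3(a), a coarse LU sweep with $M\ge2$ needs at least $c_0L$ iterations in the worst case, after a transient growth that is exponential in $L$. No choice of fine sweep, transfer stencils or fixed number of smoothing steps avoids this. For a third-order stencil, as used in [8], part (b) excludes the implicit Euler sweep as well.

### 5.2. Sweeps of higher mixed order

The smoother involves products of $Q$ and $Q_\Delta$, so we impose order conditions on all such products.

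**Definition 3.** A sweep matrix $Q_\Delta$ has *mixed order* $p$ if $e_M^TW_1\cdots W_n\mathbf 1=1/n!$ for all $1\le n\le p$ and all $W_i\in\{Q,Q_\Delta\}$.

Mixed order one just means speed one, so the implicit Euler sweep is an example.

**Lemma 3.** *Let $M\ge3$ and*
$$\vartheta=\frac{M^2-3-3\tau_1(M^2-2)}{2(M^2-3)-3\tau_1(M^2-2)} .$$
*Let $Q_\Delta$ have the rows $\tau_m(\vartheta e_m+(1-\vartheta)e_1)^T$ for $m<M$, and the last row $b^T$. Then $Q_\Delta$ is lower triangular with positive diagonal and has mixed order three.*

*Proof.* The first coefficients of $\omega$ give $\sum_j\tau_j^{-1}=M^2$ and $\sum_j\tau_j^{-2}=M^2(M^2+1)/2$. Hence
$$\tau_1\le\frac2{M^2+1}<\frac27\le\frac{M^2-3}{3(M^2-2)},$$
so $\vartheta>0$. With $\tau=(\tau_1,\dots,\tau_M)^T$ we have $Q_\Delta\mathbf 1=Q\mathbf 1=\tau$ and $e_M^TQ_\Delta=e_M^TQ=b^T$. Since $b^T\tau=1/2$ and $b^TQ\tau=1/6$, it remains to check that
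$$b^T(Q_\Delta-Q)\tau=(\vartheta-\tfrac12)(\tfrac13-M^{-2})+(1-\vartheta)\tau_1(\tfrac12-M^{-2})$$
vanishes. This is the definition of $\vartheta$. ∎

### 5.3. Convergence independent of the number of time steps

The upwind stencils of orders $p=1$ and $p=3$ have the symbols
$$a(\xi)=\mathrm e^{-i\xi}-1\qquad\text{and}\qquad a(\xi)=-\tfrac16\big(2\mathrm e^{i\xi}+3-6\mathrm e^{-i\xi}+\mathrm e^{-2i\xi}\big).$$
In both cases
$$\operatorname{Re}a(\xi)=-\tfrac1p(1-\cos\xi)^{(p+1)/2}.\tag{9}$$

**Theorem 4.** *Let $p\in\{1,3\}$. Use the upwind stencil of order $p$, linear interpolation, full weighting, $\nu=1$, and the same sweep $Q_\Delta=\tilde Q_\Delta$ of mixed order $p$ on both levels. There is $\mu_0>0$, depending only on this sweep, such that for $0<\mu\le\mu_0$*
$$\|\mathbf T^\kappa\|\le C\,N^3\Big(1-\frac{\mu}{2p}\Big)^\kappa\qquad\text{for all }L,\ N,\ \kappa ,$$
*where $C$ depends only on $\mu$ and the sweep.*

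*Proof.* Let $|w|=1$, $0<|\xi|\le\pi/2$ and $\varepsilon=|\sin\xi|$. In Steps 1–4, all constants are uniform in $\xi$, $w$ and small $\mu$. We put $E=Q-Q_\Delta$ and
$$\alpha_0=d_0f_0=\tfrac14(1+\cos\xi)^2,\qquad\alpha_1=d_1f_1=\tfrac14(1-\cos\xi)^2,\qquad\delta=-\operatorname{Re}\tilde z .$$
Then $\alpha_0+\alpha_1=1-\varepsilon^2/2$ and $\alpha_1\le\varepsilon^4$. By (9), $\delta$ is a positive constant times $\mu\varepsilon^{p+1}$. Moreover,
$$z_0,\tilde z=O(\mu\varepsilon),\qquad z_0-\tilde z=O(\delta),\qquad z_1=O(\mu),\qquad\alpha_1\mu=O(\delta).$$

*Step 1: scalar estimates.* The mixed order gives $r=\mathrm e^{\tilde z}+O(\mu\delta)$. Hence $|r|<1$ and $|1-wr|\ge\delta(1-O(\mu))$. Define
$$\zeta_j=w\mathrm e^{z_j},\qquad\chi_j=\alpha_j\frac{1-\zeta_j}{1-wr},\qquad\chi=\chi_0+\chi_1 .$$
Since $\alpha_j(\mathrm e^{z_j}-r)=\alpha_j(z_j-\tilde z)+O(\mu\delta)$, we have
$$\chi_j=\alpha_j-\frac{w\alpha_j(z_j-\tilde z)}{1-wr}+O(\mu)=O(1).\tag{10}$$
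Inserting the two stencils gives
$$\beta:=\frac1\delta\sum_{j=0}^1\alpha_j(z_j-\tilde z)=\frac{p+1}8+\frac14\mathrm e^{-2i\xi}.$$
Thus $|\beta|^2$ equals $\frac14-\frac14\varepsilon^2$ for $p=1$ and $\frac9{16}-\frac12\varepsilon^2$ for $p=3$. In both cases $\frac12\varepsilon^2+|\beta|\le\frac9{16}-|\beta|^2+|\beta|\le\frac{13}{16}$, and (10) yields
$$|1-\chi|\le\tfrac{13}{16}+O(\mu).\tag{11}$$

*Step 2: an adapted norm.* For $0\le n<p$, let $X_n$ be spanned by the vectors $W\mathbf 1$, where $W$ is a product of at most $n$ factors $Q$ or $Q_\Delta$. Let $X_{-1}=\{0\}$ and $X_p=\mathbb C^M$. Decompose $x=\sum_{n=0}^px^{(n)}$ orthogonally, with $x^{(n)}\in X_n\cap X_{n-1}^\perp$, and set
$$|x|_0^2=\sum_n\varepsilon^{-2n}|x^{(n)}|^2,\qquad|x|_1=|x| .$$
Then $|x|\le|x|_0\le\varepsilon^{-p}|x|$. The matrices $Q$ and $Q_\Delta$ map $X_n$ into $X_{n+1}$ for $n<p$, so they have norm $O(1/\varepsilon)$ with respect to $|\cdot|_0$. Consequently, in the norm $|\cdot|_j$,
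$$G=I+O(\mu),\qquad S_j=wH+O(\mu).\tag{12}$$

By the mixed order, $e_M^TQ_\Delta^iEx^{(n)}=0$ whenever $i+n<p$. Expanding $G$, we obtain
$$|z_0e_M^TGEx|\le C\sum_n(\mu\varepsilon)^{p+1-n}|x^{(n)}| .$$
This is $O(\delta)|x|_0$ in general, and $O(\mu\delta)$ for $x=\mathbf 1$. For $j=0$ we now use $D_0=z_0E+(z_0-\tilde z)Q_\Delta$. For $j=1$ we use $D_1=O(\mu)$, $\alpha_1\mu=O(\delta)$ and $\alpha_1\varepsilon^{-p}\le1$. In both cases
$$|\alpha_jGD_jx|_0\le C\mu|x|_j,\qquad|\alpha_je_M^TGD_jx|\le C\delta|x|_j,\qquad\alpha_je_M^TGD_j\mathbf 1=\alpha_j(z_j-\tilde z)+O(\mu\delta).$$
By (2) and (10), the matrices $K_j=\alpha_j\tilde B^{-1}B_j$ therefore satisfy
$$|K_jx|_0\le C|x|_j,\qquad K_j\mathbf 1=\chi_j\mathbf 1+O(\mu).\tag{13}$$

Conjugation with $\operatorname{diag}(d_0I,d_1I)$ turns $\mathcal T$ into the map
$$\mathcal T':(x_0,x_1)\mapsto\big(S_0(x_0-y),\,S_1(x_1-y)\big),\qquad y=K_0x_0+K_1x_1 .$$
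By (12) and (13), it is uniformly bounded in the norm $(|x_0|_0^2+|x_1|_1^2)^{1/2}$.

*Step 3: the large eigenvalues.* Let $\eta$ be an eigenvalue of $\mathcal T'$ with $|\eta|\ge7/8$, and let $(x_0,x_1)$ be an eigenvector of norm one. Put $s_j=e_M^Tx_j$ and $Y=e_M^Ty$. By (12), $|x_j-s_j\mathbf 1|_j=O(\mu)$, so $|s_0|+|s_1|$ is bounded away from zero. By (13),
$$y=Y\mathbf 1+O(\mu),\qquad Y=\chi_0s_0+\chi_1s_1+O(\mu).$$
Since the speed is one, we have $e_M^TS_j=\zeta_je_M^T+z_je_M^TE+O(\mu^2)$ and $e_M^TE\mathbf 1=0$. The last component of the eigenvalue equation thus reads
$$\eta s_j=\zeta_j(s_j-Y)+O(\mu^2),\qquad j=0,1.\tag{14}$$
Multiplying by $\chi_j$ and summing gives $(\eta-w(1-\chi))Y=O(\mu)$. By (11) we get $Y=O(\mu)$, and then $\eta=w+O(\mu)$ by (14). It follows that
$$\chi s_0=\chi_1(s_0-s_1)+O(\mu),\qquad\chi s_1=-\chi_0(s_0-s_1)+O(\mu).$$
Since $|\chi|\ge1/8$ by (11), the difference $s_0-s_1$ is bounded away from zero.

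Equation (14) also shows that $(\zeta_j-\eta)s_j=wY+O(\mu^2)$ for both values of $j$. We subtract these two relations, multiply by $\chi$ and insert the last display. The result is
$$\eta=\eta_*+O(\mu^2),\qquad\eta_*=\frac{\chi_1\zeta_0+\chi_0\zeta_1}{\chi}.$$

*Step 4: a harmonic mean.* The definition of $\chi_j$ gives the identity
$$\frac1{1-\eta_*}=\frac{1}{\alpha_0+\alpha_1}\Big(\frac{\alpha_1}{1-\zeta_0}+\frac{\alpha_0}{1-\zeta_1}\Big).$$
For $x\ge1$, we have $|\zeta|\le1-1/x$ exactly when $1/(1-\zeta)$ lies in the closed disc with diameter $[x/(2x-1),\,x]$. The left endpoint is a convex function of $x$. A convex combination of two such discs therefore lies in the disc belonging to the same combination of the values $x$. With (9) we obtain
$$\frac1{1-|\eta_*|}\le\frac1{\alpha_0+\alpha_1}\Big(\frac{\alpha_1}{1-|\zeta_0|}+\frac{\alpha_0}{1-|\zeta_1|}\Big)=\frac{1+O(\mu)}{\alpha_0+\alpha_1}\cdot\frac p{2\mu}\le(1+O(\mu))\frac p\mu .$$
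Hence the spectral radius of $\mathcal T'$ is at most $1-\mu/p+O(\mu^2)$.

For $\xi=0$ the symbol is $\operatorname{diag}(0,S_1)$. The argument leading to (14), with $y=0$, shows that its large eigenvalues equal $\zeta_1+O(\mu^2)$. So the same bound holds there.

*Step 5: powers.* Choose $\mu_0$ so that all these spectral radii are at most $1-3\mu/(4p)$. The matrices have size $2M$ and are uniformly bounded in a Hilbert norm. By the Schur form, their resolvents on the circle $|\eta|=1-\mu/(2p)$ are bounded uniformly in $\xi$ and $w$. Cauchy's formula then bounds their $\kappa$-th powers by $C(1-\mu/(2p))^\kappa$.

For $\xi\ne0$ we have $d_0\ge1/2$, $d_1\ge\varepsilon^2/4$ and $\varepsilon\ge4/N$. Returning to $\mathcal T$ and the Euclidean norm thus costs a factor of at most $4\varepsilon^{-3}\le N^3$. Since $|r|<1$ for $\xi\ne0$, every symbol is analytic on the closed unit disc. The maximum principle and (3) complete the proof. ∎

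**Remark 2.** Under the assumptions of Theorem 4, any initial error is reduced by a factor $\mathrm{tol}$ within $O(\log(N/\mathrm{tol}))$ iterations, for every $L$. If $M\geq2$ and only the coarse sweep is exchanged for the LU sweep, the worst-case count becomes at least $c_0L$ for $N\ge N_0$ and $\mathrm{tol}\le c_0$. For $p=1$ the two theorems give a characterization. With these transfer operators, $\nu=1$ and the same sweep on both levels, PFASST is scalable for all small $\mu$ if and only if $\sigma=1$.

## 6. Conclusion and Outlook

On resolved modes, the coarse level of two-level PFASST integrates $u'=\sigma\lambda u$, and under refinement of the time step the whole iteration becomes the associated waveform relaxation. The sign pattern of the Gauß-Radau matrix showed that the LU sweep has $\sigma>1$ for every $M\ge2$. A Wiener-Hopf factorization gave the limit $\sqrt{2\mathrm e/\pi}$. For advection, this defect forces the worst-case iteration count to grow at least linearly with the number of steps. Sweeps of sufficient mixed order remove the dependence for first- and third-order upwinding at small CFL numbers. Our results are analytical, and we have not carried out numerical experiments. The following topics remain open.

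**Larger CFL numbers and higher orders.** We have not quantified $\mu_0$, and the rate in Theorem 4 is close to one. The theorem establishes independence of $L$, which does not by itself imply a practical speedup. Stencils of order five and higher would require further sweeps and other transfer operators.

**Stiff problems.** The LU sweep is popular because it damps stiff components, a property we do not claim for the sweep of Lemma 3. Only the coarse sweep enters Theorem 1. It is therefore natural to keep the LU sweep on the fine level and to use a sweep of speed one on the coarse level.

**Prediction phases and repeated coarse sweeps.** Corollary 1 concerns the spread initial value, and Theorem 3(a) the worst initial error. A more elaborate prediction phase may give better starting values. A second local coarse sweep before each communication makes the coarse propagator consistent, at twice the serial cost. Neither variant is analyzed here.
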